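\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ldse}{\ell_{\mathrm{DSE}}}
\newcommand{\mdse}{\mathrm{mdse}}
\newcommand{\mdce}{\mathrm{mdce}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\M}{[\mathbf{M}]}
\newcommand{\UM}{\mathrm{UM}}

\title{Information-Theoretic Discrete Diffusion, One State at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the I-MDSE relation of Jeon, Shin, Jeon and No, which says that a discrete diffusion loses information at a rate equal to its minimum denoising score entropy (DSE). The original proof compares measures on paths. The classical alternative differentiates the relative entropy and rearranges a double sum. Our proof works at a single noisy state and needs neither step. It uses three facts: the forward equation is linear, it conserves mass, and a derivative vanishes at a minimum. We obtain the pointwise relation, the marginal relation and the log-likelihood decomposition for finite-state chains with time-dependent rates, with no assumption of positivity or irreducibility.
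\end{abstract}

\section{Introduction}

A diffusion model generates data by undoing a noising process \citep{sohl,ho}. For categorical data, the noise is usually a continuous-time Markov chain (CTMC) \citep{austin,campbell}, and a standard training objective is the denoising score entropy (DSE) of \citet{lou}.

Under Gaussian noise, the I-MMSE identity \citep{guo} identifies the optimal training loss with a rate of change of information, which leads to exact likelihood formulas \citep{kong}. The main theorem of \citet{jeon} is its discrete counterpart, the I-MDSE relation. Their proof applies the chain rule for path measures twice and then evaluates the divergence between two time-reversed processes by Dynkin's formula. The simplest earlier route we know is the classical entropy dissipation calculation \citep[see][]{hilder}. There one differentiates the divergence and reshapes the resulting double sum until the loss appears.

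In this work, we start from the loss. At a fixed time and state, it is by definition the rate matrix applied to a certain nonnegative function. This function vanishes at that time and state, so its time derivative vanishes there too. It also differs from the summand of the KL divergence only by a solution of the forward equation. These observations give an I-MDSE identity at each state, and summing over states proves the theorem. No logarithm is differentiated along the way.

The identities are due to \citet{jeon}; our contribution is the argument. Appendix~\ref{app:related} compares it with the earlier proofs and credits its ingredients.

\section{Preliminaries}

\subsection{Discrete Diffusion and the Score Entropy Loss}

Let $\mathcal X$ be a finite set and $p_0$ a data distribution on it. The noisy marginals solve the forward equation
\begin{equation}\label{eq:forward}
\dot p_t=Q_tp_t,\qquad t\ge0.
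\end{equation}
For $x\ne y$, the entry $Q_t(x,y)\ge0$ is the rate of jumps from $y$ to $x$, and every column of $Q_t$ sums to zero. We take $Q_t$ continuous in $t$; Appendix~\ref{app:regularity} also covers locally integrable rates. The usual models have $Q_t=\sigma(t)Q$ with $\sigma>0$.

Fix a clean state $x_0$ and write $q_t:=p_{t|0}(\cdot|x_0)$. This is the solution of \eqref{eq:forward} that starts at $\delta_{x_0}$. Put
\[
\Phi(a,b):=a\log\frac ab-a+b,
\]
with $\Phi(0,b)=b$, and $\Phi(a,0)=\infty$ for $a>0$. Then $\Phi(1,1)=0$, and $\Phi\ge0$ because $\log z\le z-1$. The DSE loss of a score $s_t$ \citep{lou} is
\begin{equation}\label{eq:dse}
\ldse(x_0,x,t,s_t):=\sum_{y\ne x}Q_t(x,y)\,\Phi\!\left(\frac{q_t(y)}{q_t(x)},\,s_t(x)_y\right).
\end{equation}
For the true score $s_t^\star(x)_y=p_t(y)/p_t(x)$, define
\[
\mdse(x_0,t):=\E_{x\sim q_t}\big[\ldse(x_0,x,t,s_t^\star)\big],
\qquad
\mdse(t):=\E_{x_0\sim p_0}\big[\mdse(x_0,t)\big].
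\]
It is known that $\mdse(t)$ is the minimum of the expected loss over all scores. We reprove this in Appendix~\ref{app:optimal} for completeness.

\subsection{Arrival Times}\label{sec:arrival}

The law $q_t$ can have zeros, as it does in masked diffusion. Since $\dot q_t(x)\ge Q_t(x,x)q_t(x)$, the function $q_t(x)\exp(-\int_0^tQ_u(x,x)\,du)$ is nondecreasing, so a positive coordinate stays positive. Each state therefore has an \emph{arrival time} $\tau(x)\in[0,\infty]$ such that, for $t>0$,
\[
q_t(x)>0\iff t>\tau(x).
\]

\section{Information Decay at a Single State}

We first state the two theorems of \citet{jeon}, and then the identity from which we derive them. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{I-MDSE Relation: Information Loss as Minimum Score Entropy}

\paragraph{Differential Form.}
The main theorem gives the rate at which the forward process forgets its starting point.

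\begin{theorem}[I-MDSE Relation]\label{thm:main}
Let $t>0$ and suppose that $\KL(q_t\|p_t)<\infty$, which is automatic if $p_0(x_0)>0$. Then
\begin{equation}\label{eq:pointwise}
\frac{d}{dt}\KL\big(p_{t|0}(\cdot|x_0)\,\|\,p_t\big)=-\mdse(x_0,t).
\end{equation}
For $x_0\sim p_0$,
\begin{equation}\label{eq:marginal}
\frac{d}{dt}I(x_0;x_t)=-\mdse(t).
\end{equation}
The derivatives are two-sided at every $t>0$ if $Q_t=\sigma(t)Q$, or if $Q_t$ is locally H\"older in $t$. For other continuous rates they are two-sided except possibly at the finitely many arrival times, where they are taken from the left.
\end{theorem}

The original statement leaves regularity implicit. The last clause loses nothing, because the two-sided derivatives can fail to exist at an arrival time (Appendix~\ref{app:discussion}).

\paragraph{Integral Form.}
Integration in time recovers the negative log-likelihood (NLL).

\begin{theorem}[NLL Decomposition]\label{thm:nll}
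If $p_0(x_0)>0$, then for every $T>0$,
\begin{equation}\label{eq:nll}
-\log p_0(x_0)=\int_0^T\mdse(x_0,t)\,dt+\KL\big(p_{T|0}(\cdot|x_0)\,\|\,p_T\big).
\end{equation}
If the chain converges to the same law $\pi$ from every initial law, then
\begin{equation}\label{eq:nllinf}
-\log p_0(x_0)=\int_0^\infty\mdse(x_0,t)\,dt.
\end{equation}
\end{theorem}

The limit $\pi$ may have zeros, so absorbing chains are included.

\subsection{Statewise Relation: The Loss as a Residual of the Forward Equation}

Consider the summand of the divergence,
\[
f_t(x):=q_t(x)\log\frac{q_t(x)}{p_t(x)},
\qquad\text{so that}\qquad
\KL(q_t\|p_t)=\sum_xf_t(x),
\]
where $f_t(x)=0$ if $q_t(x)=0$. The weighted loss at $x$ is exactly the amount by which $f$ fails to solve the forward equation at $x$.

\begin{lemma}[Statewise I-MDSE Relation]\label{lem:state}
Let $t>0$ and $\KL(q_t\|p_t)<\infty$. For every state $x$,
\begin{equation}\label{eq:state}
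q_t(x)\,\ldse(x_0,x,t,s_t^\star)=(Q_tf_t)(x)-\dot f_t(x).
\end{equation}
The left side is read as $0$ if $q_t(x)=0$, and the derivative is taken from the left if $t=\tau(x)$.
\end{lemma}

The term $Q_tf_t$ only moves mass between states, so it disappears when we sum over $x$. What remains is \eqref{eq:pointwise}.

\section{Specializing to Masked Diffusion: The I-MDCE Relation}

In masked diffusion, each token of a sequence $\x_0$ of length $L$ is independently replaced by $\M$ with probability $\lambda$. Let $\x^\UM$ denote the unmasked tokens of $\x$ together with their positions. The denoising cross-entropy of the true conditionals is
\[
\mdce(\x_0,\lambda):=\E_{\x\sim p_{\lambda|0}(\cdot|\x_0)}\Bigg[\sum_{i:\,x^i=\M}\log\frac1{p_0(x_0^i|\x^\UM)}\Bigg].
\]
The masked identities of \citet{jeon} follow by evaluating \eqref{eq:dse} for this chain.

\begin{corollary}[I-MDCE Relation]\label{cor:mask}
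If $p_0(\x_0)>0$, then for $0<\lambda<1$,
\[
\frac{d}{d\lambda}\KL\big(p_{\lambda|0}(\cdot|\x_0)\,\|\,p_\lambda\big)=-\frac{\mdce(\x_0,\lambda)}{\lambda}.
\]
Moreover, $-\log p_0(\x_0)=\int_0^1\lambda^{-1}\,\mdce(\x_0,\lambda)\,d\lambda$.
\end{corollary}

\section{Conclusion}

The I-MDSE relation is the sum over states of the identity \eqref{eq:state}, which follows from linearity and the first-order condition at a minimum. The exact likelihood formulas for discrete diffusion therefore need only the forward equation and one-variable calculus.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Information Identities for Discrete Diffusion.}
\citet{jeon} adapt the variational bound of \citet{lou}. They first prove \eqref{eq:nll}, using the chain rule on path space \citep{leonard} and the formula for the divergence between two reversed jump processes, and then differentiate in $T$. \citet[Proposition~2]{casado} give the marginal form \eqref{eq:marginal} under a regularity assumption. \citet{aharoni} derive related conservation laws for memoryless noise from generalized extrinsic information transfer functions. We use none of these results.

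\paragraph{Entropy Dissipation.}
The closest earlier result is the dissipation formula for two positive solutions of one forward equation. \citet[Eqs.~(4)--(5)]{hilder} record it as classical, for irreducible time-homogeneous chains, and their relative Fisher information equals $\mdse(x_0,t)$. With $r=q/p$ and time suppressed, the usual calculation is
\begin{align*}
\frac{d}{dt}\KL(q\|p)
&=\sum_x\big[\dot q(x)\log r(x)+\dot q(x)-r(x)\dot p(x)\big]\\
&=\sum_{x,y}Q(x,y)\big[q(y)\log r(x)+q(y)-r(x)p(y)\big]\\
&=-\sum_{x,y}Q(x,y)\Big[q(y)\log\frac{r(y)}{r(x)}-q(y)+r(x)p(y)\Big]\\
&=-\sum_xq(x)\sum_{y\ne x}Q(x,y)\,\Phi\!\left(\frac{q(y)}{q(x)},\frac{p(y)}{p(x)}\right).
\end{align*}
It computes a derivative, substitutes both equations, inserts the null sum $\sum_{x,y}Q(x,y)q(y)\log r(y)$, and refactors the result into the loss. In our proof, the only algebra is the single expansion of $\Phi$ in \eqref{eq:g}, and the auxiliary function is read off from the definition of the loss. The calculation above is already short, so the saving over it is smaller than the saving over the path-space proof. It also assumes positivity, and would need the same attention to zeros and endpoints that we give below.

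\paragraph{Origins of the Method.}
Subtracting a tangent plane from a convex function is the standard device behind Jensen's inequality and the relative entropy method for conservation laws \citep{dafermos}. Evaluating an operator at a minimum is the basic step of the maximum principle. Local balance laws for relative entropies of linear equations, of which \eqref{eq:state} is an instance, are familiar from \citet{michel}, and \citet{constantin} explains the resulting decay through a stochastic representation. We combine the first two devices to identify the dissipation exactly with the DSE loss. We know of no earlier proof of the I-MDSE relation along these lines.

\section{Discussion and Limitations}\label{app:discussion}

\paragraph{Why the Argument Works.}
The function $(a,b)\mapsto a\log(a/b)$ is convex and homogeneous of degree one, so its tangent planes pass through the origin. Evaluated along $(q_t,p_t)$, each tangent plane is then a solution of the forward equation, and subtracting it leaves the residual unchanged. The DSE loss at $x$ is built from the gap above the tangent plane at $(q_t(x),p_t(x))$.

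\paragraph{The Clause on Arrival Times Is Necessary.}
Take $\mathcal X=\{\mathsf a,\mathsf b\}$, $p_0$ uniform and $x_0=\mathsf a$. Let $\varepsilon(t)<1$ be a nondecreasing $C^1$ function with $\varepsilon=0$ on $[0,1]$ and $\varepsilon(1+h)=h/\log(1/h)$ for small $h>0$. Allow only the jump $\mathsf a\to\mathsf b$, at the continuous rate $\dot\varepsilon/(1-\varepsilon)$. Then
\[
q_t=(1-\varepsilon,\varepsilon),\qquad
p_t=\tfrac12(1-\varepsilon,1+\varepsilon),\qquad
\KL(q_t\|p_t)=\log2+\varepsilon\log\frac{\varepsilon}{1+\varepsilon}.
\]
At $t=1$ this divergence has left derivative $0$ and right derivative $-1$. The divergence for $x_0=\mathsf b$ is $\log(2/(1+\varepsilon))$, which has derivative $0$ there. Hence $I(x_0;x_t)$ is not differentiable at $t=1$ either.

\paragraph{Limitations.}
As in \citet{jeon}, the state space is finite and the identities concern the true score. On an infinite space, summing \eqref{eq:state} would require an integrability hypothesis.

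\section{Proofs of Theorems}\label{app:proofs}

\subsection{Lemma~\ref{lem:state} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
Fix $t$ and $x$, and suppose first that $q_t(x)>0$. Then $p_t(x)>0$, since the divergence is finite. Freeze the two denominators in the loss as constants $\alpha=q_t(x)$ and $\beta=p_t(x)$, and set
\begin{equation}\label{eq:g}
g_u(y):=\alpha\,\Phi\!\left(\frac{q_u(y)}{\alpha},\frac{p_u(y)}{\beta}\right)
=f_u(y)+\Big(\log\frac\beta\alpha-1\Big)q_u(y)+\frac\alpha\beta\,p_u(y).
\end{equation}
Then
\[
q_t(x)\,\ldse(x_0,x,t,s_t^\star)
=(Q_tg_t)(x)
=(Q_tg_t)(x)-\dot g_t(x)
=(Q_tf_t)(x)-\dot f_t(x).
\]
The first equality is the definition \eqref{eq:dse}, since $g_t(x)=\alpha\Phi(1,1)=0$. The second holds because $u\mapsto g_u(x)\ge0$ is differentiable at $u=t$ and has a minimum there. The third holds because $g-f$ is a constant linear combination of $q$ and $p$, and so solves \eqref{eq:forward}.

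If $q_t(x)=0$, then $t\le\tau(x)$, and $q_u(x)=f_u(x)=0$ for all $u\le\tau(x)$. Thus $\dot f_t(x)=0$ (from the left if $t=\tau(x)$), and
\begin{equation}\label{eq:noflow}
0=\dot q_t(x)=\sum_{y\ne x}Q_t(x,y)\,q_t(y).
\end{equation}
So every $y$ with $Q_t(x,y)\ne0$ has $q_t(y)=0$, and hence $f_t(y)=0$. Both sides of \eqref{eq:state} are zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum \eqref{eq:state} over $x$. The columns of $Q_t$ sum to zero, so we get \eqref{eq:pointwise}. Averaging over $x_0\sim p_0$ gives \eqref{eq:marginal}, since $I(x_0;x_t)=\E_{x_0}[\KL(q_t\|p_t)]$. The derivatives are two-sided away from arrival times. Appendix~\ref{app:regularity} removes this exception for the two classes of rates named in the theorem.
\end{proof}

\subsection{Theorem~\ref{thm:nll}}\label{app:nll}

\begin{proof}
With $\kappa=p_0(x_0)$ we have $\kappa q_t\le p_t\le1$, and therefore
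\begin{equation}\label{eq:squeeze}
q_t(x)\log q_t(x)\le f_t(x)\le q_t(x)\log(1/\kappa).
\end{equation}
So $f_t(x)\to0$ whenever $q_t(x)\to0$. It follows that $D(t):=\KL(q_t\|p_t)$ is continuous on $[0,\infty)$, with $D(0)=-\log p_0(x_0)$.

The arrival times cut $(0,T)$ into finitely many open intervals. On each of them $D$ is $C^1$ and $-\dot D=\mdse(x_0,\cdot)\ge0$. Integrate over each interval, using monotone convergence at its endpoints, and add the results. This gives \eqref{eq:nll}.

If $q_T$ and $p_T$ both tend to $\pi$, then $f_T(x)\to0$ for every $x$. This is immediate when $\pi(x)>0$, and follows from \eqref{eq:squeeze} when $\pi(x)=0$. Hence $D(T)\to0$, which gives \eqref{eq:nllinf}.
\end{proof}

\subsection{Regularity in Theorems~\ref{thm:main} and~\ref{thm:nll}}\label{app:regularity}

If $D(t_0)<\infty$, then $p_{t_0}\ge\kappa q_{t_0}$ for some $\kappa>0$. The forward equation preserves nonnegativity, so \eqref{eq:squeeze} holds with this $\kappa$ for all $t\ge t_0$, even when $p_0(x_0)=0$.

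\paragraph{Factored Rates.}
If $Q_t=\sigma(t)Q$, then $q_t(x)=(e^{zQ})_{x,x_0}$ with $z=\int_0^t\sigma$. This is analytic in $z$, so it vanishes identically if it vanishes on an interval. Hence no arrival time lies in $(0,\infty)$.

\paragraph{H\"older Rates.}
Let $Q_t$ be locally $\gamma$-H\"older with $0<\gamma\le1$, and let $t=\tau(x)\in(0,\infty)$ with $D(t)<\infty$. Then $q_t(x)=\dot q_t(x)=0$ and $\dot q=Qq$ is locally $\gamma$-H\"older, so $q_{t+h}(x)=O(h^{1+\gamma})$ as $h\downarrow0$. By \eqref{eq:squeeze}, $f_{t+h}(x)=o(h)$. The right derivative of $f(x)$ at $t$ is therefore $0$ and agrees with the left one.

\paragraph{Locally Integrable Rates.}
Here $p$ and $q$ are locally absolutely continuous and satisfy \eqref{eq:forward} almost everywhere. Section~\ref{sec:arrival} is unchanged, and Appendix~\ref{app:main} applies at each time where the forward equations hold. In Appendix~\ref{app:nll}, replace ``$C^1$'' by ``locally absolutely continuous''. Thus Theorem~\ref{thm:main} holds for almost every $t$, and Theorem~\ref{thm:nll} holds as stated.

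\paragraph{Points of Probability Zero.}
Suppose $p_0(x_0)=0$ but $D(t)<\infty$ for all $t>0$, so that the loss is defined. Appendix~\ref{app:nll}, applied on $[t_0,T]$, gives $\int_{t_0}^T\mdse(x_0,t)\,dt=D(t_0)-D(T)$. As $t_0\downarrow0$, we have $f_{t_0}(x_0)\to\infty$, while every other summand is at least $-1/e$. So \eqref{eq:nll} and \eqref{eq:nllinf} hold with both sides infinite.

\subsection{Optimality of the True Score}\label{app:optimal}

This is the usual argument for Bregman losses \citep{banerjee}. Fix $t>0$, a state $x$ with $p_t(x)>0$, and $y\ne x$ with $Q_t(x,y)>0$. Draw $x_0$ from its posterior given $x_t=x$, and put $A=p_{t|0}(y|x_0)/p_{t|0}(x|x_0)$. By \eqref{eq:noflow}, $p_{t|0}(x|x_0)=0$ forces $p_{t|0}(y|x_0)=0$. Bayes' rule therefore gives
\[
\E A=\sum_{x_0}\frac{p_0(x_0)\,p_{t|0}(y|x_0)}{p_t(x)}=s_t^\star(x)_y.
\]
For every $s\ge0$, expanding $\Phi$ gives $\E\,\Phi(A,s)=\E\,\Phi(A,\E A)+\Phi(\E A,s)$, and the last term is nonnegative. So $s_t^\star$ minimizes each term of the expected loss. \qed

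\subsection{Corollary~\ref{cor:mask}}

The evaluation of the loss follows \citet{ou} and \citet{jeon}. Let each unmasked token jump to $\M$ at rate $1$, so that $\lambda=1-e^{-t}$, and put $\rho=(1-\lambda)/\lambda$. A sequence $\x$ with $m$ masks has
\[
p_t(\x)=\lambda^m(1-\lambda)^{L-m}\,p_0(\x^\UM),
\]
and the same formula holds for $q_t$ with $\delta_{\x_0}$ in place of $p_0$. The sequences $\y$ that can jump to $\x$ are obtained by filling one masked position $i$ with a token $v$. When $q_t(\x)>0$, they satisfy
\[
\frac{q_t(\y)}{q_t(\x)}=\rho\,\mathbf 1[v=x_0^i],
\qquad
\frac{p_t(\y)}{p_t(\x)}=\rho\,p_0(y^i=v\,|\,\x^\UM).
\]
Both ratios sum to $\rho$ over $v$. The linear terms of $\Phi$ therefore cancel, and position $i$ contributes $-\rho\log p_0(x_0^i|\x^\UM)$ to \eqref{eq:dse}. Hence $\mdse(\x_0,t)=\rho\,\mdce(\x_0,\lambda)$. Finally, $d\lambda=(1-\lambda)\,dt$, and every initial law converges to the point mass at the fully masked sequence. Theorems~\ref{thm:main} and~\ref{thm:nll} now give the two claims. \qed

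\end{document}
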